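\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\tw}{\tilde w}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Finite-time and bumpless transfer control of asynchronously switched systems: A convex approach to linear output feedback and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies finite-time boundedness and $H_\infty$ control, through a bumpless transfer filter, of switched linear systems whose mode reaches the controller with a delay. Liu, Wu, Du and Fei proposed sufficient linear matrix inequalities (LMIs) for this problem. Assuming a disturbance feedthrough of full row rank and rational timing data, we give sufficient LMIs whose conservatism is bounded against all linear controllers with bounded coefficients, of any order. Let the delay $\tau$ be constant, and let the modes of the filtered plant share the first $r\ge0$ block rows of their observability matrices. The LMIs are feasible on a fine enough time grid whenever some controller with gain $\beta$ from the disturbance to the input rate meets the specifications with margin above $C\beta^2\tau^{2r+1}$. Here $C$ depends on the plant, the horizon and the number of switches. If the input rate is weighted in the specifications and the delay is below an explicit threshold, the LMIs are necessary and sufficient. For every $r$, the exponent $2r+1$ and the order of the threshold are sharp, in the sense that changing the constants makes the problem NP-hard, even with one switch. Finite-time boundedness is treated exactly for zero initial state, and through an ellipsoidal estimate otherwise. A boost converter illustrates the results.
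\end{abstract}

\begin{keyword}
Finite-time control \sep Bumpless transfer control \sep Asynchronously switched systems \sep Dynamic output feedback control \sep Computational complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

A switched system moves among finitely many modes, and the average dwell time (ADT) \cite{HM} limits how often it does so. In practice the controller learns of each switch after a delay, during which it acts on outdated information. This asynchronous situation is usually handled by Lyapunov functions that may grow until the controller is updated \cite{ZG}, or by time-varying Lyapunov functions \cite{YZDB}. Both methods give sufficient conditions.

The transient behaviour also matters. A change of controller can make the plant input jump, which bumpless transfer is meant to prevent \cite{Hanus}. Finite-time boundedness asks the state to stay in a prescribed set over a prescribed interval \cite{AAD}. Liu, Wu, Du and Fei \cite{LWDF} combined these requirements. They placed a first-order filter after a dynamic output feedback controller, and proposed sufficient LMIs for finite-time stability, finite-time boundedness and $H_\infty$ performance under asynchronous ADT switching. When those LMIs are infeasible, nothing follows about the existence of a controller.

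Exact synthesis conditions are available when the current mode is known. Examples are finite-time control of time-varying systems \cite{AmatoBook}, path-dependent control of discrete-time switched systems \cite{LD}, and finite-horizon prefix-based control \cite{PAOO}. In \cite[Remark~2]{PAOO}, delayed modes are accommodated by extra equalities between closed-loop maps, for which only sufficiency is asserted. The difficulty is that recent measurements depend on past inputs through dynamics that the controller does not yet know. Quadratic invariance \cite{RL}, the usual source of convexity, then fails in general. For several simultaneous plant models, Karimi and Kammer \cite{KK} write the specification as a difference of two convex quadratic terms and linearize one of them, which gives a local method. We know of no earlier lossless convex condition for the asynchronous problem with undelayed measurements.

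This paper determines the order of the loss that a convex design must accept. We work on a finite horizon, with linear controllers, a disturbance feedthrough of full row rank, and the specifications of Definition~\ref{def:problem}. The main contributions are as follows.
\begin{enumerate}
\item We give finitely many LMIs, indexed by a time grid, that are sufficient for every delay. The delays may be unknown and time-varying, and the modes need not be stabilizable or detectable.
\item We prove a converse. For a constant delay $\tau$, the LMIs on a fine grid are feasible whenever some controller of rate gain $\beta$ has a margin above a constant times $\beta^2\tau^{2r+1}$. Every plant allows $r=0$, and a mode-independent sensor allows $r=1$.
\item If the squared input rate has weight $b^{-2}$ in the specifications, the LMIs are necessary and sufficient for all constant delays up to a threshold of order $b^{-2/(2r+1)}$. The modes need not be close to each other.
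\item For every $r$, we prove NP-hardness at margins and delays of these same orders, for plants with uniformly bounded matrices and one switch.
\end{enumerate}
The proofs use the Youla parameter \cite{Youla}, a predictor in the spirit of Smith \cite{Smith}, prefix constraints as in \cite{PAOO}, and a difference of squares as in \cite{KK}. The step that makes the design global is to treat the effect of unreported switches as a shift of the disturbance. The concave term is then the energy of that shift, which is of order $\tau^{2r+1}$. NP-hardness of static and decentralized design problems goes back to \cite{BT}. Our reduction starts from the set splitting results of \cite{Gur,SZ}.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:analysis} derives an exact criterion for a given controller. Section~\ref{sec:design} states the design theorems, which are proved in the appendices. Section~\ref{sec:example} treats an example, and Section~\ref{sec:conclusions} concludes.

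\begin{notation}
$|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $L_2[0,T]$ norm or an induced norm. We write $\He(X)=X+X^T$, and $*$ marks a block given by symmetry. For a real number or symmetric matrix $X$, the positive part $X_+$ is obtained by replacing negative eigenvalues by zero. $J$ is the integrator, $(Jf)(t)=\int_0^tf$. Signals are zero at negative times.
\end{notation}

\section{Problem Formulation and Preliminaries}\label{sec:problem}

On $[0,T]$, consider the plant and bumpless transfer filter of \cite{LWDF},
\begin{equation}\label{plant}
\dot x=A_\sigma x+B_\sigma x_f+D_\sigma\omega,\qquad
y=C_\sigma x+E_\sigma\omega,\qquad
\dot x_f=K_f(u-x_f),\quad x_f(0)=0.
\end{equation}
Here $\sigma(t)$ is one of $S$ modes, $\omega\in L_2$ is the disturbance, and $K_f>0$. Throughout, \emph{each $E_i$ has full row rank}, as in the example of \cite{LWDF}, and $E_i^\sharp=E_i^T(E_iE_i^T)^{-1}$. The rate of the plant input is $v=\dot x_f$.

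\begin{definition}[\textit{Cf. \cite{HM}}]
Fix an integer $N_0\ge1$ and numbers $\tau_a>0$, $0\le\tau_0\le\tau$. A \emph{scenario} $\pi$ consists of modes $i_0,\dots,i_n$, switching instants $0<t_1\le\dots\le t_n\le T$ and reporting instants $\hat t_1\le\dots\le\hat t_n$ such that
\begin{equation}\label{adt}
l-k+1\le N_0+\frac{t_l-t_k}{\tau_a}\quad(k\le l),\qquad \tau_0\le\hat t_k-t_k\le\tau .
\end{equation}
The plant mode is $\sigma(t)=i_{\#\{k:\,t_k\le t\}}$ and the controller mode is $\hat\sigma(t)=i_{\#\{k:\,\hat t_k\le t\}}$.
\end{definition}

Thus $n\le N:=N_0+\lfloor T/\tau_a\rfloor$. The delay is constant if $\tau_0=\tau$. A new switch may occur before the previous one is reported. Adding the restriction $\hat t_k\le t_{k+1}$ changes none of the proofs.

\begin{definition}
A family of operators $K=(K_\pi)$ is \emph{admissible} if
\[
(K_\pi y)(t)=K^0_\pi(t)y(t)+\int_0^tK^1_\pi(t,s)y(s)\,ds,
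\]
where $K^0,K^1$ are Borel in $(t,s)$, bounded uniformly in $(\pi,t,s)$, and depend on $\pi$ only through $\hat\sigma|_{[0,t]}$. An \emph{admissible controller} is a law $u=Ky$ with $K$ admissible.
\end{definition}

This class contains the controllers of \cite{LWDF}, of any order, started at rest. It also contains their clock-dependent and path-dependent versions with bounded coefficients and bounded linear resets at the reporting instants.

Admissible families are closed under sums and products. If $K^0=0$ and $\|K^1\|\le\kappa$, the kernel of the $k$th power of $K$ is bounded by $\kappa^kT^{k-1}/(k-1)!$, so $(I-K)^{-1}$ is admissible. Since $u=K_f^{-1}(I+K_fJ)v$, admissible controllers are exactly the admissible laws from $y$ to $v$.

\begin{definition}[\textit{See \cite{AAD,LWDF}}]\label{def:ftb}
Let $Q>0$. The closed loop is \emph{finite-time bounded} with respect to $(c_1,c_2,T,d,Q)$ if, in every scenario, $x(0)^TQx(0)\le c_1$ and $\|\omega\|^2\le d$ imply $x(t)^TQx(t)<c_2$ on $[0,T]$. The case $d=0$ is \emph{finite-time stability}. It has \emph{$H_\infty$ performance} $\gamma$ if $\|y\|\le\gamma\|\omega\|$ whenever $x(0)=0$.
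\end{definition}

Write $x(0)=X_0w_0$ for a given matrix $X_0$, and set $w=(w_0,\omega)$ and $\|w\|^2=|w_0|^2+\|\omega\|^2$.

\begin{definition}\label{def:problem}
Let $\rho,\gamma>0$ and $b\in(0,\infty]$. An admissible controller \emph{solves problem $\mathcal P(b)$ with margin} $\varepsilon\in(0,1)$ if, for every scenario and every $w$,
\begin{align}
\rho^{-2}x(t)^TQx(t)+b^{-2}\|v\|^2&\le(1-\varepsilon)\|w\|^2 &&\text{for all }t\in[0,T],\label{specA}\\
\gamma^{-2}\|y\|^2+b^{-2}\|v\|^2&\le(1-\varepsilon)\|w\|^2&&\text{if }w_0=0.\label{specB}
\end{align}
It \emph{solves} $\mathcal P(b)$ if it does so with some margin. It has \emph{rate gain} $\beta$ if $\|v\|\le\beta\|w\|$ for every scenario and every $w$.
\end{definition}

\begin{remark}
With $X_0=0$ and $\rho^2=c_2/d$, problem $\mathcal P(\infty)$ asks exactly for finite-time boundedness with $c_1=0$ and $H_\infty$ performance $\gamma$, with a uniform margin. These are the properties sought in \cite[Theorem~3]{LWDF}, stated for the plant state.

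For $c_1>0$, take $X_0=(c_1/\nu)^{1/2}Q^{-1/2}$ and $\rho^2=c_2/(\nu+d)$ with any $\nu>0$. Then \eqref{specA} implies finite-time boundedness. It is an ellipsoidal estimate of the kind that a quadratic Lyapunov function gives. If $d=0$, a controller that is finite-time stable with a uniform margin solves $\mathcal P(\infty)$ for small $\nu$ and large $\gamma$, by the Cauchy--Schwarz inequality.

Every admissible controller has a finite rate gain. A finite $b$ prescribes the quality of the transfer, since it gives $|x_f(t)-x_f(s)|\le b|t-s|^{1/2}\|w\|$.
\end{remark}

\begin{lemma}[\textit{See \cite[Lemma~3.2]{SZ}, based on \cite{Gur}}]\label{lem:split}
Consider lists of four-element sets of variables in which every variable occurs in at most three sets. An assignment of signs $\pm1$ splits a set if its four signs sum to zero. There is $\theta>0$ such that it is NP-hard to distinguish lists in which some assignment splits every set from lists in which every assignment leaves at least a fraction $\theta$ of the sets unsplit.
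\end{lemma}

\section{Finite-time stability and boundedness analysis}\label{sec:analysis}

In this section we estimate the effect of unreported switches, and then restate \eqref{specA} and \eqref{specB} without loss. The subscript $\pi$ is often omitted.

With state $\xi=(x,x_f)$ and input $v$, the plant has the matrices
\[
\tilde A_i=\begin{bmatrix}A_i&B_i\\0&0\end{bmatrix},\qquad
\tilde B=\begin{bmatrix}0\\I\end{bmatrix},\qquad
\tilde C_i=\begin{bmatrix}C_i&0\end{bmatrix}.
\]
We say that it has \emph{matching order} $r$ if $\tilde C_i\tilde A_i^k$ is independent of $i$ for $0\le k<r$. Define the open-loop operators by
\[
y=Ww+Gv,\qquad \rho^{-1}Q^{1/2}x(t)=H_tw+F_tv,\qquad (H_\infty,F_\infty)=\gamma^{-1}(W,G).
\]
The index $j\in[0,T]\cup\{\infty\}$ labels the specifications. Let $\mathcal W_j$ be the space of all $w$ for $j\le T$, and the subspace $w_0=0$ for $j=\infty$.

The operator $W$ has the right inverse $Rf=(0,\omega)$ given by
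\[
\omega=E^\sharp_\sigma(f-C_\sigma\zeta),\qquad \dot\zeta=A_\sigma\zeta+D_\sigma\omega,\qquad\zeta(0)=0 .
\]
At time $t$, the controller estimates the past modes by $\sigma^t(s)=\hat\sigma(\min\{s+\tau_0,t\})$ for $0\le s\le t$. Let $(\hat Gv)(t)$ be the output at time $t$ of the plant driven from rest by $v$, with $\omega=0$ and switching signal $\sigma^t$. The family $\hat G$ is admissible and has no feedthrough. Put
\begin{equation}\label{delta}
\Delta=G-\hat G,\qquad \Lambda=R\Delta,\qquad \delta=\sup_\pi\|\Lambda_\pi\| .
\end{equation}
Thus $\Lambda v$ is a disturbance that produces the same measurement as the prediction error $\Delta v$.

\begin{lemma}\label{lem:delta}
Let the plant have matching order $r$. Let $\bar\Phi$ bound the transition matrices of $\dot\xi=\tilde A_\sigma\xi$ on $[0,T]$ under arbitrary switching. Put $\bar R=\sup_\pi\|R_\pi\|$, $o_k=\max_i\|\tilde C_i\tilde A_i^k\|$ and $\bar a=\max_{i,l}\|\tilde A_i-\tilde A_l\|$. Then
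\begin{equation}\label{deltabound}
\delta\le\bar R\,\bar\Phi\sqrt T\left(\frac{2o_r\sqrt N}{r!}\,\tau^{r+1/2}+o_0\,\bar a\,\bar\Phi N\sqrt T\,(\tau-\tau_0)\right).
\end{equation}
\end{lemma}

\begin{proof}
Let $\|v\|=1$ and fix $t$. Under any switching signal $\psi$, the response $\xi^\psi$ to $v$ satisfies $|\xi^\psi|\le\bar\Phi\sqrt T$. Now let $\psi$ consist of the switches reported by time $t$, placed at their true instants.

The signals $\sigma$ and $\psi$ agree on $[0,t]$ unless $t\in\bigcup_k[t_k,\hat t_k)$, a set of measure at most $N\tau$. They always agree on $[0,(t-\tau)_+]$. Put $g=\tilde C_\sigma\xi^\sigma-\tilde C_\psi\xi^\psi$. The matrix $\tilde B$ is common to all modes, so induction on $k$ gives
\[
g^{(k)}=\tilde C_\sigma\tilde A_\sigma^k\xi^\sigma-\tilde C_\psi\tilde A_\psi^k\xi^\psi\qquad(0\le k\le r)
\]
almost everywhere. For $k<r$ this function is absolutely continuous and vanishes at $(t-\tau)_+$. Hence $|g(t)|\le2o_r\bar\Phi\sqrt T\,\tau^r/r!$.

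The signals $\psi$ and $\sigma^t$ agree at $t$, and they differ on a set of measure at most $N(\tau-\tau_0)$. By variation of constants, their outputs at $t$ differ by at most $o_0\bar a\bar\Phi^2\sqrt T\,N(\tau-\tau_0)$. Taking $L_2$ norms in $t$ of the two contributions proves \eqref{deltabound}.
\end{proof}

For $\tw\in\mathcal W_j$ and $v\in L_2$, define
\begin{equation}\label{phi}
\varphi_{\pi,j}(\tw,v)=\|H_j(\tw-\Lambda v)+F_jv\|^2+b^{-2}\|v\|^2-\|\tw-\Lambda v\|^2 .
\end{equation}

\begin{lemma}\label{lem:exact}
The admissible controllers are exactly the laws
\begin{equation}\label{controller}
v=Y(y-\hat Gv),\qquad u=x_f+K_f^{-1}v,
\end{equation}
with $Y$ admissible. Such a controller solves $\mathcal P(b)$ if and only if, for some $\varepsilon'>0$,
\begin{equation}\label{criterion}
\varphi_{\pi,j}(\tw,Y_\pi W_\pi\tw)\le-\varepsilon'\|\tw\|^2\qquad\text{for all }\pi,\ j\text{ and }\tw\in\mathcal W_j .
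\end{equation}
Moreover,
\begin{equation}\label{curvature}
\varphi_{\pi,j}(0,v)\ge(b^{-2}-\delta^2)\|v\|^2 .
\end{equation}
In particular, the parameters $Y$ that solve $\mathcal P(b)$ form a convex set if $\delta\le1/b$.
\end{lemma}

\begin{proof}
The law $v=Ky$ coincides with \eqref{controller} when $Y=(I-K\hat G)^{-1}K$, or equivalently $K=(I+Y\hat G)^{-1}Y$. Both maps preserve admissibility.

The closed loop is $v=Y(Ww+\Delta v)$. This Volterra equation has a unique solution, with $\|v\|$ at most a constant times $\|w\|$, uniformly in $\pi$. Put $\tw=w+\Lambda v$. Since $WR=I$, we get $v=YW\tw$. Conversely, for any $\tw$, the signals $v=YW\tw$ and $w=\tw-\Lambda v$ satisfy the closed-loop equation. Hence $w\mapsto\tw$ is a linear bijection of $\mathcal W_j$, and it and its inverse are bounded uniformly in $\pi$. Under this bijection,
\begin{equation}\label{identity}
\varphi_{\pi,j}(\tw,YW\tw)=\|H_jw+F_jv\|^2+b^{-2}\|v\|^2-\|w\|^2 ,
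\end{equation}
which proves the equivalence.

Inequality \eqref{curvature} follows by dropping the first term of \eqref{phi}. If $\delta\le1/b$, it shows that $\varphi_{\pi,j}(\tw,\cdot)$ is convex. Finally, $YW\tw$ is linear in $Y$.
\end{proof}

\section{Parameter optimization}\label{sec:design}

In this section, the criterion \eqref{criterion} is turned into finitely many LMIs, and their conservatism is determined. Assume that $T,\tau_a,\tau_0,\tau$ are rational. A \emph{grid step} is a number $h>0$ of which all four are integer multiples. A \emph{grid scenario} has all its instants in $h\mathbb Z$, and a \emph{grid index} is an element of $\{0,h,\dots,T,\infty\}$.

Let $P$ be the orthogonal projection onto the step functions that are constant on the cells $[kh,(k+1)h)$. It acts as the identity on finite-dimensional components such as $w_0$. Step functions are identified with vectors through the orthonormal basis $h^{-1/2}\mathbf 1_{[kh,(k+1)h)}$. For a grid scenario $\pi$, a grid index $j$ and step functions $\tw\in\mathcal W_j$ and $v$, write
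\[
\varphi_{\pi,j}(\tw,v)=\tw^T\Theta^{11}_{\pi j}\tw+2\tw^T\Theta^{12}_{\pi j}v+v^T\Theta^{22}_{\pi j}v,\qquad PW_\pi\tw=\mathbf W_{\pi j}\tw .
\]
These matrices are integrals of products of matrix exponentials, and they do not involve the controller.

The unknowns are block matrices $Y_\pi=[Y_\pi(k,l)]_{0\le k,l<T/h}$, one for each grid scenario. They are subject to the convex constraints
\begin{equation}\label{structure}
\begin{gathered}
Y_\pi(k,l)=0\quad(l\ge k),\qquad \|Y_\pi(k,l)\|\le\kappa h,\\
Y_\pi(k,\cdot)=Y_{\bar\pi}(k,\cdot)\quad\text{if the controller modes of $\pi$ and $\bar\pi$ agree on }[0,kh].
\end{gathered}
\end{equation}
They define a controller through \eqref{controller}. On the $k$th cell, it applies to $P(y-\hat Gv)$ the block row selected by the samples $\hat\sigma(0),\hat\sigma(h),\dots,\hat\sigma(kh)$.

\begin{thm}\label{thm1}
There is a constant $c_0$ with the following property. It depends only on $N$, $T$ and upper bounds for $1/\rho$, $1/\gamma$, $1/b$ and the norms of $A_i,B_i,C_i,D_i,E_i,E_i^\sharp,X_0,Q$. Let a grid step $h$ and numbers $\kappa,\varepsilon_1>0$ satisfy
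\begin{equation}\label{grid}
c_0(1+\kappa)^2\sqrt h<\varepsilon_1\le1-\gamma^{-2}\max_i\|E_i\|^2 .
\end{equation}
Suppose that there exist matrices $Y_\pi$ satisfying \eqref{structure} and, for all grid scenarios and grid indices,
\begin{equation}\label{lmi}
\begin{bmatrix}
\Theta^{11}_{\pi j}+\He\big(\Theta^{12}_{\pi j}Y_\pi\mathbf W_{\pi j}\big)+\varepsilon_1I&*\\[0.3em]
\big(\Theta^{22}_{\pi j}\big)_+^{1/2}\,Y_\pi\mathbf W_{\pi j}&-I
\end{bmatrix}\le0 .
\end{equation}
Then the resulting controller is admissible and solves $\mathcal P(b)$ in all scenarios, on or off the grid.
\end{thm}
\begin{proof}
See \ref{app1}.
\end{proof}

The main result is the following converse.

\begin{thm}\label{thm2}
Suppose that some admissible controller of rate gain $\beta$ solves $\mathcal P(b)$ with a margin
\begin{equation}\label{margin}
\varepsilon>\beta^2\,(\delta^2-b^{-2})_+ .
\end{equation}
Then there is $\varepsilon_1>0$ such that \eqref{structure}--\eqref{lmi} are feasible, with $\kappa=h^{-1/5}$, for every sufficiently small grid step $h$. Furthermore:
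\begin{enumerate}
\item[(i)] If $\delta\le1/b$, then $\mathcal P(b)$ is solvable if and only if \eqref{structure}--\eqref{lmi} are feasible for some $(h,\kappa,\varepsilon_1)$.
\item[(ii)] If $E_i$ is independent of $i$ and $\varepsilon\ge2\beta^2\delta^2$, then $\varepsilon_1$ and the bound on $h$ can be chosen to depend only on $\varepsilon$, $\beta$ and the quantities that determine $c_0$.
\item[(iii)] For every $\delta$ and $b$, the equivalence in (i) holds if \eqref{lmi} is replaced by the possibly nonconvex inequality
\begin{equation}\label{qmi}
\Theta^{11}_{\pi j}+\He\big(\Theta^{12}_{\pi j}Y_\pi\mathbf W_{\pi j}\big)+(Y_\pi\mathbf W_{\pi j})^T\Theta^{22}_{\pi j}Y_\pi\mathbf W_{\pi j}\le-\varepsilon_1I .
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
See \ref{app2}.
\end{proof}

For a constant delay, Lemma~\ref{lem:delta} gives $\delta\le k\tau^{r+1/2}$ with an explicit $k$ independent of $\tau$. The LMIs are therefore lossless when $\tau\le(kb)^{-2/(2r+1)}$. For the unweighted problem $\mathcal P(\infty)$, any margin above $k^2\beta^2\tau^{2r+1}$ suffices. The next theorem shows that both orders are sharp.

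\begin{thm}\label{thm3}
For every integer $r\ge0$ there are constants $\underline k_r,\bar k_r>0$ with the following property. Fix rational numbers $\tau\in(0,1/2]$ and $\beta\ge8$. Consider the rational instances of matching order $r$ with
\begin{gather*}
T=1,\quad N_0=1,\quad\tau_a=2,\quad\tau_0=\tau,\quad K_f=1,\quad X_0=0,\quad\rho=1,\quad\gamma\ge2,\\
E_i=I,\qquad \|A_i\|,\|B_i\|,\|C_i\|,\|D_i\|\le4,\qquad\|Q\|\le256\tau^{-3}.
\end{gather*}
It is NP-hard to distinguish between these two cases:
\begin{enumerate}
\item[(a)] some admissible controller of rate gain $\beta$ solves $\mathcal P(\infty)$ with margin $\underline k_r\min\{1,\beta^2\tau^{2r+1}\}$;
\item[(b)] no admissible controller achieves finite-time boundedness with respect to $(0,1,1,1,Q)$.
\end{enumerate}
Moreover, for every $b\ge\bar k_r\tau^{-r-1/2}$, deciding whether $\mathcal P(b)$ is solvable is NP-hard on this class.
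\end{thm}
\begin{proof}
See \ref{app3}.
\end{proof}

\begin{remark}
On the class of Theorem~\ref{thm3}, we have $\delta\le k\tau^{r+1/2}$ with $k$ depending only on $r$. If the margin in (a) is raised to $2k^2\beta^2\tau^{2r+1}$, then Theorem~\ref{thm2}(ii) fixes one grid for the whole class. Cases (a) and (b) are then separated by LMIs whose size is polynomial in the dimensions and in $S$. So, for $\beta^2\tau^{2r+1}\le1$, the upper and lower bounds differ by a factor that depends only on $r$.

In general there are at most $(N+1)S^{N+1}(1+(T+\tau)/h)^{2N}$ grid scenarios, which is exponential in $N$. The a priori condition \eqref{grid} also asks for a very fine grid. We make no claim of numerical efficiency.
\end{remark}

\section{Illustrative Example}\label{sec:example}

Consider the boost converter of \cite{LWDF}, with time in milliseconds and state $x=[i_L,V_c]^T$:
\[
A_1=\begin{bmatrix}0&-1\\1&-1\end{bmatrix},\qquad
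A_2=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\qquad
B_i=\begin{bmatrix}1\\0\end{bmatrix}.
\]
Unlike \cite{LWDF}, we measure only the capacitor voltage, and we let the disturbance consist of source ripple and sensor noise:
\[
C_i=\begin{bmatrix}0&1\end{bmatrix},\qquad D_i=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad E_i=\begin{bmatrix}0&0.1\end{bmatrix}.
\]

In mode 2, the point $x=[1,0]^T$, with controller and filter at rest, is an equilibrium of every closed loop. No positive definite function can then satisfy $\dot V\le-\alpha V$ with $\alpha>0$. The Lyapunov conditions of \cite{LWDF} therefore fail for all parameters and all delays.

The finite-time problem can nevertheless be solvable. Since $\He(A_i)\le0$, all transition matrices of $\dot x=A_\sigma x$ are contractions. For instance, $u=0$ solves $\mathcal P(b)$ when $X_0=0$, $\rho^2>T$ and $\gamma>T+0.1$.

The matching order is $r=1$, and $\|R\|=10$ because $D_iE_i^\sharp=0$. For $\|v\|=1$, the forced response satisfies $|x(t)|\le\int_0^t(t-s)|v(s)|\,ds\le(T^3/3)^{1/2}$. Let the delay be constant, and let $t_k$ be the oldest switch not reported at time $t$. Since $\|A_1-A_2\|=1$, we have $|(\Delta v)(t)|\le(t-t_k)(T^3/3)^{1/2}$. Integration gives
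\[
\delta\le\tfrac{10}{3}\sqrt N\,(T\tau)^{3/2}.
\]
Take $T=10$, $N_0=1$ and $\tau_a=3$, so that $N=4$. By Theorem~\ref{thm2}(i), the LMIs are necessary and sufficient for all $b\le4.7$ when $\tau=10^{-2}$, and for all $b\le150$ when $\tau=10^{-3}$. This holds for every choice of $X_0,Q,\rho,\gamma$. For $\mathcal P(\infty)$, the margins $0.045\beta^2$ and $4.5\cdot10^{-5}\beta^2$ suffice, respectively.

\section{Conclusions}\label{sec:conclusions}

We have given LMIs for finite-time, bumpless, linear output feedback control under asynchronous switching, assuming a disturbance feedthrough of full row rank. They are sufficient for every delay. For a constant delay they lose a margin of order at most $\beta^2\tau^{2r+1}$, and with a rate weight they are lossless below an explicit delay threshold. Changing the constants in these two statements makes the problem NP-hard. Several questions remain open: nonlinear controllers, thresholds that are uniform in the horizon, and an exact treatment of Definition~\ref{def:ftb} when $c_1$ and $d$ are both positive.

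\appendix

\section{Proof of Theorem~\ref{thm1}}\label{app1}

In this appendix and the next, $c$ denotes constants that depend only on the quantities listed in Theorem~\ref{thm1}. A Schur complement and the inequality $\Theta^{22}\le(\Theta^{22})_+$ show that \eqref{lmi} implies \eqref{qmi}. Only \eqref{structure}, \eqref{grid} and \eqref{qmi} are used below.

\emph{Step 1: rounding.} Given a scenario $\pi$, let $\pi'$ be obtained by rounding every instant up to the grid. This preserves each inequality of the form $t-s\ge kh$ with $k\in\mathbb Z$. Hence $\pi'$ satisfies \eqref{adt} and is a grid scenario. Its controller mode at time $t$ is $\hat\sigma(h\lfloor t/h\rfloor)$.

In scenario $\pi$ the controller therefore uses $Y=Y_{\pi'}$. By \eqref{structure}, this family is admissible, satisfies $Y=PYP$, and has a kernel bounded by $\kappa$. Round $j\in[0,T]$ up to a grid index $j'$, and put $j'=\infty$ if $j=\infty$.

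\emph{Step 2: kernels.} Write $W=E_\sigma+W^\circ$ and $R=E^\sharp_\sigma+R^\circ$, where the first terms are multiplications from or into the $\omega$-component. Call $G,\hat G,W^\circ,R^\circ$ and, for $j\le T$, the operators $H_j,F_j$ the \emph{basic operators}.

They are integral operators, apart from bounded terms acting on $w_0$. For $s\le t$, each kernel is a transition matrix multiplied by matrices that depend only on the modes at $t$ and at $s$. The transition matrices are bounded and Lipschitz in $(t,s)$. If the switching signal is altered on a set of measure $\ell$, they change by at most $c\ell$. For $\hat G$, note that $\sigma^t$ is only extended in time while $t$ moves between reporting instants. This gives the following fact.
\begin{itemize}
\item[(K)] The kernels are bounded by $c$. They are $c$-Lipschitz on each piece into which $[0,T]^2$ is cut by the diagonal and the lines on which $t$ or $s$ equals some $t_k$ or $\hat t_k$. The same holds in one variable for the $w_0$-part of $W^\circ$, and for $H_j,F_j$ with one more cut at $s=j$.
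\end{itemize}

Call a cell \emph{bad} if its closure contains $j$ or some $t_k$ or $\hat t_k$. There are at most $4N+2$ bad cells. Let $P_0$ be the orthogonal projection onto the step functions that vanish on bad cells, again the identity on finite-dimensional components. It commutes with the multiplications by $E_\sigma$ and $E^\sharp_\sigma$ of both $\pi$ and $\pi'$. On its range, the multiplications of the two scenarios agree.

Let $X$ be a basic operator of $(\pi,j)$, and $X'$ its counterpart for $(\pi',j')$. On the product of two distinct good cells, both kernels lie within $ch$ of one constant. The other squares have total area at most $ch$. The one-variable kernels are treated in the same way, and the matrices acting on $w_0$ in $H_j$ and $H_{j'}$ differ by at most $ch$. The norm of an integral operator is at most the $L_2$ norm of the spectral norm of its kernel. Therefore
\begin{equation}\label{approx}
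\|X-P_0X'P_0\|+\|X'-P_0X'P_0\|\le c\sqrt h,\qquad\|Y-P_0YP_0\|\le c\kappa\sqrt h .
\end{equation}

\emph{Step 3: comparison.} Let $\Omega$ be the self-adjoint operator on $\mathcal W_j$ that represents $\tw\mapsto\varphi_{\pi,j}(\tw,YW_\pi\tw)$, and define $\Omega'$ likewise for $(\pi',j')$. Both are given by the same polynomial in the basic operators, the multiplications, $Y$ and their adjoints. This polynomial has degree two in $(Y,Y^*)$.

In both expressions, replace each basic operator by $P_0X'P_0$ and $Y$ by $P_0YP_0$. Call the results $\Omega_0$ and $\Omega_0'$. By \eqref{approx},
\[
\|\Omega-\Omega_0\|+\|\Omega'-\Omega_0'\|\le c_0(1+\kappa)^2\sqrt h
\]
for a constant $c_0$ of the stated kind. This is the constant in the theorem.

Every factor of $\Omega_0$ commutes with $P_0$, so we may treat the range and the kernel of $P_0$ separately. On the range, $\Omega_0=\Omega'_0$, and \eqref{qmi} gives $\langle\tw,\Omega'\tw\rangle\le-\varepsilon_1\|\tw\|^2$. On the kernel, only the terms made of multiplications survive. There $\Omega_0$ equals $-I$ or $\gamma^{-2}E_\sigma^TE_\sigma-I$, which is at most $-\varepsilon_1I$ by \eqref{grid}. Consequently
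\[
\Omega\le-\big(\varepsilon_1-c_0(1+\kappa)^2\sqrt h\big)I
\]
for all $\pi$ and $j$. Lemma~\ref{lem:exact} completes the proof.\qed

\section{Proof of Theorem~\ref{thm2}}\label{app2}

\emph{Step 1: absorbing the concave term.} Let $Y$ be the parameter of the given controller. Put
\[
\mu=(\delta^2-b^{-2})_+,\qquad\varphi^\mu(\tw,v)=\varphi_{\pi,j}(\tw,v)+\mu\|v\|^2,\qquad
2\varepsilon_1=\frac{\varepsilon-\beta^2\mu}{(1+\beta\delta)^2}>0 .
\]
In closed loop, $\|\tw\|\le(1+\beta\delta)\|w\|$. Hence \eqref{identity} gives
\begin{equation}\label{start}
\varphi^\mu(\tw,YW\tw)\le-2\varepsilon_1\|\tw\|^2 .
\end{equation}
In the scenario with constant mode $i$, the closed-loop map $\omega\mapsto y$ is $E_i$ plus an integral operator with bounded kernel. Testing \eqref{specB} on short pulses shows that
\begin{equation}\label{feed}
2\varepsilon_1\le\varepsilon\le1-\gamma^{-2}\max_i\|E_i\|^2 .
\end{equation}

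By \eqref{curvature}, $\Theta^{22}+\mu I\ge0$, and so $(\Theta^{22})_+\le\Theta^{22}+\mu I$. Also $(1+h^{-1/5})^2\sqrt h\to0$, so \eqref{grid} holds for small $h$. It remains to find matrices $Y^h_\pi$ that satisfy \eqref{structure} and
\begin{equation}\label{goal}
\varphi^\mu(\tw,Y^hW\tw)\le-\varepsilon_1\|\tw\|^2
\end{equation}
for all grid scenarios, grid indices and step functions $\tw\in\mathcal W_j$.

\emph{Step 2: sampling.} Put $\vartheta=h^{1/6}$ and $(\mathcal Mf)(t)=\vartheta^{-1}\int_{t-\vartheta}^tf$. Let $\Sigma$ be the delay by $h$, and define
\[
U=\Sigma P\mathcal M,\qquad Y_\pi^h=UY_\pi P .
\]
If $\kappa_0$ bounds the coefficients of $Y$, then $\mathcal MY$ has no feedthrough and its kernel is bounded by $\kappa_0(1+1/\vartheta)$. This is at most $\kappa=h^{-1/5}$ for small $h$. Block row $k$ of $Y^h$ is block row $k-1$ of $P\mathcal MYP$. It involves only the cells $l<k$ and the controller mode before time $kh$. Thus \eqref{structure} holds.

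The operators $\Sigma$, $P$ and $\mathcal M$ are contractions, and $U-I=(\Sigma-I)P\mathcal M+(P-I)\mathcal M+(\mathcal M-I)$. Applying the Cauchy--Schwarz inequality to each term gives
\[
\sup_t|(J(U-I)f)(t)|\le(2\sqrt h+\sqrt\vartheta)\|f\| .
\]
The operators $F_j$ and $\Lambda$ depend on $v$ only through $x_f=Jv$, and boundedly so. Hence
\begin{equation}\label{smooth}
\|F_j(U-I)\|+\|\Lambda(U-I)\|\le c(\sqrt h+\sqrt\vartheta).
\end{equation}

Let $\bar Y=\sup_\pi\|Y_\pi\|$. Take a grid scenario and a step function $\tw$ of norm one, and put $v=YW\tw$. Then $E_\sigma\tw$ is a step function, so \eqref{approx} gives $\|(I-P)W\tw\|\le c\sqrt h$. It follows that $\|Y^hW\tw-Uv\|\le c\bar Y\sqrt h$.

The form $\varphi^\mu$ depends on $v$ only through $F_jv$, $\Lambda v$ and the term $(b^{-2}+\mu)\|v\|^2$. The last term does not increase when $v$ is replaced by $Uv$. By \eqref{smooth},
\begin{equation}\label{loss}
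\varphi^\mu(\tw,Y^hW\tw)\le\varphi^\mu(\tw,YW\tw)+c(1+\bar Y)^2(\sqrt h+\sqrt\vartheta).
\end{equation}
With \eqref{start}, this gives \eqref{goal} for small $h$ and proves the first assertion.

If $\delta\le1/b$, then \eqref{margin} holds for every solution. Together with Theorem~\ref{thm1}, this proves (i). For (iii), run the same argument with $\mu=0$, in which case \eqref{goal} is \eqref{qmi}. The sufficiency of \eqref{qmi} was shown in \ref{app1}.

\emph{Step 3: proof of (ii).} Now $\beta\delta\le1/\sqrt2$, and \eqref{start} and \eqref{feed} hold with $\varepsilon_1=\varepsilon/16$. For $f\in L_2$ take $\tw=Rf$, so that $v=Yf$. Then $\|v\|\le\beta\|\tw-\Lambda v\|$, which gives
\[
\bar Y\le\frac{\beta\bar R}{1-\beta\delta}\le4\beta\bar R .
\]

To remove the dependence on $\kappa_0$, we replace $Y$ by $Y\mathcal M$. Let $\mathcal M$ act as the identity on finite-dimensional components. By (K), shifting one variable of a kernel by at most $\vartheta$ changes it by at most $c\sqrt\vartheta$ in $L_2$. So every basic operator $X$ satisfies
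\begin{equation}\label{shift}
\|X(\mathcal M-I)\|+\|X^*(\mathcal M-I)\|+\|(\mathcal M-I)X\|\le c\sqrt\vartheta .
\end{equation}
The constant matrices $E$ and $E^\sharp$ commute with $\mathcal M$. Hence $\|\mathcal MW-W\mathcal M\|\le c\sqrt\vartheta$.

Let $\Xi=I$ for $j\le T$, and $\Xi=I-\gamma^{-2}E^TE$ for $j=\infty$. In $\varphi^\mu(\tw,v)+\langle\tw,\Xi\tw\rangle$, every term that contains $\tw$ also contains a basic operator. For $\|\tw\|=1$, estimate \eqref{shift} therefore yields
\[
\varphi^\mu(\tw,Y\mathcal MW\tw)\le\varphi^\mu(\mathcal M\tw,YW\mathcal M\tw)+\langle\mathcal M\tw,\Xi\mathcal M\tw\rangle-\langle\tw,\Xi\tw\rangle+c(1+\bar Y)^2\sqrt\vartheta .
\]
By \eqref{feed}, $\Xi-2\varepsilon_1I$ is positive semidefinite, and it commutes with the contraction $\mathcal M$. By \eqref{start}, the right side is thus at most $-2\varepsilon_1+c(1+\bar Y)^2\sqrt\vartheta$.

Now apply Step 2 to $Y\mathcal M$. Both $\mathcal M$ and $\mathcal M^*$ send a unit step function supported in one cell to a function of norm at most $\sqrt{h/\vartheta}$. The blocks of $P\mathcal MY\mathcal MP$ therefore have norm at most $\bar Yh/\vartheta$. This bound and \eqref{loss} involve the controller only through $\bar Y\le4\beta\bar R$, which proves (ii).\qed

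\section{Proof of Theorem~\ref{thm3}}\label{app3}

\emph{Step 1: the instance.} Take a list as in Lemma~\ref{lem:split}, in which every variable occurs at least once. Add unused variables until their number $m$ is a power of 4. This multiplies the number of variables by at most 4, so there are at least $m/16$ sets. Let $\mathsf A$ be the incidence matrix, padded with zero rows to size $m\times m$. Its row sums are at most 4 and its column sums at most 3, so $\|\mathsf A\|\le\sqrt{12}$.

In the first case of Lemma~\ref{lem:split}, $\mathsf Aa=0$ for some $a\in\{\pm1\}^m$. In the second, each unsplit set contributes at least 4 to $|\mathsf Aa|^2$, so
\begin{equation}\label{no}
|\mathsf Aa|\ge\tfrac12\sqrt{\theta m}\qquad\text{for all }a\in\{\pm1\}^m .
\end{equation}

Fix an integer $L$ such that $\eta:=96(r+2)!/L<\sqrt\theta/16$, and put
\[
M=\beta/2\ge4,\qquad\lambda=\min\{1/2,\ M^2\tau^{2r+1}/L^2\},\qquad\mathbf e=m^{-1/2}(1,\dots,1)^T .
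\]
Let $Z_1,\dots,Z_m$ be the diagonal matrices formed from the rows of the Sylvester--Hadamard matrix. The vectors $Z_l\mathbf e$ form an orthonormal basis.

The plant input is $x_f=(f_0,f_1,f_2)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, with rates $(v_0,v_1,v_2)$. The disturbance is $(\omega_0,\omega_1)\in\mathbb R\times\mathbb R^m$. The modes are $0$, $\star$, $(l,1)$ and $(l,2)$ for $1\le l\le m$. With scalars $s,\bar s,p_0$ and vectors $p,\zeta,z,q\in\mathbb R^m$, the plant is
\begin{gather*}
\dot s=\omega_0,\qquad(\dot{\bar s},\dot p_0,\dot p)=\mathbf 1_{\{\sigma=0\}}\,(s-f_0/M,\ f_0,\ f_1),\\
\zeta^{(r)}=\alpha_\sigma,\qquad z^{(r+1)}=\chi_\sigma,\qquad\dot q=f_2-z,\qquad y=(y_0,y_1)=(\omega_0,\ \zeta+\omega_1),
\end{gather*}
where
\[
(\alpha_i,\chi_i)=\begin{cases}
(0,\ 0),&i=0,\\
(0,\ \mathsf Ap),&i=\star,\\
(Z_lp,\ Z_l\mathbf ep_0),&i=(l,1),\\
(Z_l\mathbf ep_0,\ Z_lp),&i=(l,2).
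\end{cases}
\]
For $r=0$, $\zeta=\alpha_\sigma$ is not a state. Let $x_*$ collect the $2r+3$ blocks $p_0,p,\zeta,\dots,\zeta^{(r-1)},z,\dots,z^{(r)}$. Put $\gamma=2(1+M)$ and
\[
x^TQx=(1-\lambda)s^2+256\,\bar s^2+\frac{|q|^2}{8\tau^3}+\frac{\lambda\,|x_*|^2}{(4r+6)M^2}.
\]
For $k<r$, the matrix $\tilde C_i\tilde A_i^k$ selects $\zeta^{(k)}$ in every mode. The instance thus has matching order $r$. It satisfies the stated norm bounds and is constructed in polynomial time.

\emph{Step 2: a splitting assignment gives (a).} Let $\mathsf Aa=0$ with $a\in\{\pm1\}^m$. Put $(\mathsf Df)(t)=\tau^{-1}\int_{t-2\tau}^{t-\tau}f$, and choose
\[
v_0=My_0,\qquad v_1=M\diag(a)\mathbf e\,y_0,\qquad v_2=\diag(a)\big[y_1-(2\mathsf D-\mathsf D^2)(y_1-\zeta)\big].
\]
At time $t$, the last formula needs $\zeta$ only up to time $t-\tau$. These values are computed exactly from $y_0$ and $\sigma=\hat\sigma(\cdot+\tau)$ by an integral operator with bounded kernel. The controller is therefore admissible.

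In every scenario $f_0=Ms$, $\bar s=0$ and $p=\diag(a)\mathbf ep_0$. It follows that $\chi_i=\diag(a)\alpha_i$ in every mode, and so $z=\diag(a)J\zeta$. Since $v_2=\diag(a)[\zeta+(I-\mathsf D)^2\omega_1]$, we obtain
\[
q=\diag(a)\,[J(I-\mathsf D)]^2\omega_1 .
\]
The convolution kernel of $J(I-\mathsf D)$ equals $1$ on $[0,\tau]$, equals $2-t/\tau$ on $[\tau,2\tau]$, and vanishes afterwards. Its $L_1$ norm is $3\tau/2$ and its $L_2$ norm is $\sqrt{4\tau/3}$. Hence $|q|\le2\tau^{3/2}\|\omega_1\|$.

Also $|s|\le\|\omega_0\|$, and $\zeta$ and each block of $x_*$ are bounded by $M\|\omega_0\|$. Therefore
\[
x^TQx\le(1-\lambda/2)\|\omega_0\|^2+\tfrac12\|\omega_1\|^2,\qquad
\|y\|\le(1+M)\|\omega\|,
\]
and
\[
\|v\|^2\le2M^2\|\omega_0\|^2+(M\|\omega_0\|+4\|\omega_1\|)^2\le(3M^2+16)\|\omega\|^2\le\beta^2\|\omega\|^2 .
\]
The margin is at least $\lambda/2$, so (a) holds with $\underline k_r=1/(8L^2)$.

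\emph{Step 3: condition \eqref{no} gives (b).} Suppose that an admissible controller achieves finite-time boundedness. Apply $\omega_0\equiv1$ and $\omega_1\equiv0$. Then $s(1)=1$, so in every scenario $256\bar s(1)^2+|q(1)|^2/(8\tau^3)\le\lambda$. In particular,
\begin{equation}\label{small}
|\bar s(1)|\le1/16,\qquad|q(1)|\le3M\tau^{r+2}/L .
\end{equation}

Consider the scenarios that start in mode $0$ and either stay there or switch at $t_1=1-\tau$. In all of them $\hat\sigma=0$ on $[0,1)$, so the controller acts as one and the same linear operator. The trajectories coincide up to $t_1$.

After a switch, $\bar s$, $p_0$ and $p$ are frozen. With $p_*=p_0(t_1)$, this gives $\bar s(1)=t_1^2/2-p_*/M$. Since $t_1\ge1/2$, \eqref{small} yields $p_*\ge M/16$. Define $a\in\mathbb R^m$ by $p(t_1)=p_*\diag(a)\mathbf e$.

On $[t_1,1]$ the vectors $\alpha$ and $\chi$ are constant, and
\[
y_1(t)=\alpha\,\frac{(t-t_1)^r}{r!},\qquad\int_0^1z=\chi\,\frac{\tau^{r+2}}{(r+2)!}.
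\]
Before $t_1$ we have $y_1=0$, and $y_0\equiv1$ throughout. Let $q^0$ be the value of $q(1)$ without a switch. By linearity of the controller, there is a matrix $\mathsf K$, the same for all the new modes, such that
\[
q(1)-q^0=\frac{\tau^{r+2}}{(r+2)!}\,(\mathsf K\alpha-\chi).
\]
By \eqref{small}, $|\mathsf K\alpha-\chi|\le6M(r+2)!/L\le\eta p_*$. For the modes $(l,1)$, $(l,2)$ and $\star$, this reads
\[
|(\mathsf K\diag(a)-I)Z_l\mathbf e|\le\eta,\qquad|(\mathsf K-\diag(a))Z_l\mathbf e|\le\eta,\qquad|\mathsf Aa|\le\eta\sqrt m .
\]
The vectors $Z_l\mathbf e$ are orthonormal, so both matrices have Frobenius norm at most $\eta\sqrt m$. Their diagonal entries satisfy
\[
\big||a_k|-1\big|=\frac{|(\mathsf K_{kk}a_k-1)+a_k(a_k-\mathsf K_{kk})|}{1+|a_k|}\le|\mathsf K_{kk}a_k-1|+|\mathsf K_{kk}-a_k| .
\]
Let $\bar a\in\{\pm1\}^m$ be the vector of signs of $a$, with sign $+1$ at zero entries. Then $|a-\bar a|\le2\eta\sqrt m$, and
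\[
|\mathsf A\bar a|\le(1+2\sqrt{12})\,\eta\sqrt m\le8\eta\sqrt m<\tfrac12\sqrt{\theta m}.
\]
This contradicts \eqref{no}, so (b) holds.

\emph{Step 4: the weighted problem.} Take $\beta=8\lceil\tau^{-r-1/2}\rceil\le16\tau^{-r-1/2}$ and $\bar k_r=16(2/\underline k_r)^{1/2}$. If $b\ge\bar k_r\tau^{-r-1/2}$, then $\beta^2/b^2\le\underline k_r/2$. In case (a), the controller then solves $\mathcal P(b)$ with margin $\underline k_r/2$. In case (b), $\mathcal P(b)$ has no solution.\qed

\end{document}
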